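# Certificates for Warm-Starting All-Pairs Shortest Paths Are Hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polak and Schmidt (2026) solve All-Pairs Shortest Paths (APSP) in time $O(n^{2.83}+\eta n)$, given a predicted certificate with error $\eta\le n^2$. The certificate lists $q$ vertices for each pair of vertices, and its error depends on a parameter $p\le q$. They ask whether a certificate of approximately minimum error can be learned from samples, possibly with longer lists.

We show that it cannot. Fix $\varepsilon,\delta>0$ and let $n^\delta\le q\le n^{1-\delta}$. Even if some certificate has error at most $pn^\varepsilon$ on every sample, it is NP-hard to find one with average error below $n^2/5$. This remains true if the lists may be $2^{(\log n)^{1-\varepsilon}}$ times longer. The resulting ratio $n^{2-\varepsilon}/p$ is essentially tight for graphs whose cycles all have positive weight: there, logarithmically longer lists allow an $O(n^2/p)$-approximation. For $p\ge6$, even lists of length $(1-\varepsilon)n$ do not allow an $o(n)$-approximation unless $\mathrm P=\mathrm{NP}$.

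The running time promised by the best certificate can nevertheless be reached without finding it. On any sequence of at least $n$ graphs with non-negative weights, a randomized online algorithm matches it in expectation, up to polylogarithmic factors.

## 1 Introduction

In the All-Pairs Shortest Paths (APSP) problem we are given a weighted directed graph on $n$ vertices and must output its distance matrix. Alman and Vassilevska Williams [2] recently broke the cubic barrier, with an $O(n^{2.9995})$-time algorithm for polynomially bounded integer weights. Their result has since been improved [21] and extended to real weights [9], but the savings in these papers remain small.

Larger savings are possible with a good prediction. Building on a co-nondeterministic algorithm of Chan, Vassilevska Williams, and Xu [4], Polak and Schmidt [18] solve APSP in time $O(n^{2.83}+\eta n)$. Their algorithm receives a *certificate* that suggests intermediate vertices for each pair, and $\eta$ counts the pairs for which the suggestions fail. The certificate is meant to come from past instances, which raises the following question.

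> *If one certificate works well on a collection of graphs, can we find one that works nearly as well?*

**What is known about learning predictions?** For matchings and flows, the corresponding learning problems can be solved in polynomial time [6, 19]. Hardness results for other algorithm configuration tasks were obtained by Sharma [22]. For APSP certificates, the only earlier hardness result we know of is that exact minimization is NP-hard [18, Section 6].

Polak and Schmidt observe that a constant-factor approximation would suffice for their purposes. They ask for one, and more generally for the best bicriteria approximation [18, Open Problem 2]. Their reduction concerns the list of a single pair and points towards Densest $k$-Subgraph. Our main lower bounds come from the interaction between the lists of different pairs, and they need only $\mathrm P\ne\mathrm{NP}$.

### 1.1 Our contribution

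We first recall the definitions of [18].

**Certificates and estimates.** A *certificate of width $q$* assigns a set $C[u,v]\subseteq V$ of $q$ vertices to each $(u,v)\in V^2$. To obtain the *estimate matrix* $D=D_{G,C}$, start from the edge weights and apply the relaxations
$$D[u,v]\gets\min\{D[u,v],\,D[u,w]+D[w,v]\},\qquad w\in C[u,v],$$
until nothing changes. A pair is *wrong* if its estimate differs from its distance.

**Prediction error.** The *value* of a vertex $w$ for the pair $(u,v)$ is $D[u,w]+D[w,v]\in\mathbb R\cup\{\infty\}$. Fix $1\le p\le q$. The pair is *verifiable* if, for every $w\notin C[u,v]$, at least $p$ vertices of $C[u,v]$ have value at most that of $w$. An *error* is a pair that is wrong or not verifiable, and $\eta(G,C,p)$ is the number of errors.

(The detour of [18] is the value minus $D[u,v]$. We compare values directly, as their verification stage does, so that infinite estimates are covered too.)

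The algorithm of [18] runs in time
$$O\big(n^2(q+\log n)+n^{3.66}/p+n\cdot\eta(G,C,p)\big).\tag{1}$$
The first terms are balanced at $p,q=\Theta(n^{0.83})$.

**Problem 1** (APSP Certificate Learning [18])**.** The input consists of $p$, $q$, and graphs $G_1,\dots,G_k$ on a common vertex set. Minimize the average error $\frac1k\sum_i\eta(G_i,C,p)$ over certificates $C$ of width $q$.

An *$(\alpha,\beta)$-approximation* returns a certificate of width at most $\alpha q$ whose average error is at most $\beta$ times this minimum.

**Main result.** In all lower bounds, $\varepsilon,\delta\in(0,1/2)$ are arbitrary constants. The parameters $p,q$ are polynomial-time computable functions of $n$ with
$$1\le p\le q\qquad\text{and}\qquad n^\delta\le q\le n^{1-\delta}.\tag{2}$$
The hard instances have $k=n^{O(1)}$, and their weights are positive integers bounded by a constant.

**Theorem 2.** *Under (2), it is NP-hard to distinguish the following cases.*

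- *Yes: some certificate of width $q$ has error at most $pn^\varepsilon$ on every $G_i$.*
- *No: every certificate of width at most $q\cdot2^{(\log n)^{1-\varepsilon}}$ has, on average, at least $n^2/5$ wrong pairs.*

Applying the theorem with $\varepsilon/2$ rules out a polynomial-time $\big(2^{(\log n)^{1-\varepsilon}},\,n^{2-\varepsilon}/p\big)$-approximation unless $\mathrm P=\mathrm{NP}$. For the parameters of [18], this ratio is $n^{1.17-\varepsilon}$. In terms of (1), it is hard to find a certificate that gives time $o(n^3)$, even when one giving $O(n^{2.83})$ exists.

The No case counts only wrong pairs. So it does not help to evaluate the learned certificate with a smaller $p$, or to allow an additive error of $o(n^2)$.

The ratio cannot be raised by more than the factor $O(n^\varepsilon)$ on such graphs.

**Theorem 3.** *For graphs with rational weights in which every cycle has positive weight, Problem 1 has a deterministic polynomial-time $\big(O(\log(nk)),\,160n^2/p\big)$-approximation.*

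Consider such graphs, parameters as in (2), and polynomially many samples. Theorems 2 and 3 determine the best $\beta$, up to a factor $n^\varepsilon$, for every $\alpha$ from a sufficiently large multiple of $\log n$ up to $2^{(\log n)^{1-\varepsilon}}$.

**Other widths.** Two further bounds address the widths outside this range. The first shows that even a certificate of cubic size does not make the problem easy.

**Theorem 4.** *Under (2) and for $p\ge6$, it is NP-hard to distinguish the following cases.*

- *Yes: some certificate of width $q$ has error at most $5n$ on every $G_i$.*
- *No: every certificate of width at most $(1-\varepsilon)n$ has average error at least $\varepsilon^3n^2/6000$.*

**Proposition 5.** *Under (2) and for $q\ge2p$, there is a constant $c>0$ such that no polynomial-time $(c\log n,\beta)$-approximation exists for any finite $\beta$, unless $\mathrm P=\mathrm{NP}$.*

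**Proof outline.** For Theorem 2, each sample encodes constraints of a probabilistically checkable proof (PCP) in small subgraphs, called *cores*. Relaxations can cross a core when the certificate encodes a satisfying assignment. If many sources reach many sinks only through a core, a failure there makes $\Omega(n^2)$ pairs wrong.

The difficulty is to keep the error in the Yes case far below $n$. Almost all sources and sinks must then have correct estimates to and from every core vertex, including those on branches that the assignment does not satisfy. This calls for shortcuts into the core, and a cheating certificate could use them to bypass the test.

We therefore put two cores in series. Sources get shortcuts into the first, and sinks get shortcuts out of the second. Between the cores lies a path of random vertices, called *locks*. A lock can be predicted only from a matching *key vertex*, and every key vertex is separated from the locks by a whole core.

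### 1.2 Competing with the best certificate

The lower bounds concern finding a certificate. They do not prevent a different APSP algorithm from benefiting from its existence.

**Theorem 6.** *There is an always-correct randomized algorithm that is given $p$ and solves APSP online on any fixed sequence $G_1,\dots,G_k$ of $k\ge n$ graphs with non-negative weights on a common vertex set. Simultaneously for every $q\ge p$ and every certificate $C$ of width $q$, its expected amortized time per graph is*
$$\tilde O\Big(n^2q+n^{3.66}/p+\frac nk\sum_{i=1}^k\eta(G_i,C,p)\Big).$$

This is (1) for the best certificate in hindsight, with the time for learning included. The contrast with Theorem 2 resembles the gap between proper and improper learning [17]. Online guarantees in a similar spirit appear in work on self-improving algorithms [1] and on learning warm starts [11, 23].

### 1.3 Open problems

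**Polynomially wider certificates.** When $\alpha$ is a power of $n$, our bounds on the best $\beta$ are $\Omega(n)$ and $O(n^2/p)$.

**Open Problem 1.** What is the best ratio for $\alpha=n^{\Omega(1)}$?

**Zero-weight cycles.** The proof of Theorem 3 uses an induction that fails when a cycle has weight zero.

**Open Problem 2.** Does Theorem 3 extend to graphs with such cycles?

### 1.4 Notation and preliminaries

We write $d(u,v)$ for distances and $w_G(u,v)$ for edge weights. We set $w_G(u,u)=0$, and $w_G(u,v)=\infty$ for other non-edges. Always $d\le D_{G,C}\le w_G$. Let $\theta(u,v)$ be the $p$-th smallest of the $n$ numbers $d(u,w)+d(w,v)$, $w\in V$. In reductions we assume that the input is sufficiently large.

**Graded graphs.** A graph is *graded* if there is $\phi\colon V\to\mathbb Z$ such that every edge $(x,y)$ has weight $\phi(y)-\phi(x)\ge1$. Every path in a graded graph is a shortest path. We describe our hard instances as acyclic graphs, and grade them by letting $\phi(x)$ be the largest number of edges on a path ending in $x$.

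Fix a certificate $C$. A *derivation* of $(x,y)$ is a binary tree of pairs with root $(x,y)$. Each leaf is an edge. Each inner node $(x',y')$ has a *witness* $w\in C[x',y']$ and children $(x',w)$ and $(w,y')$.

The leaves form a path from $x$ to $y$. Every inner vertex of this path is the witness of exactly one node. The endpoints of that node lie on either side of the witness, and each of them is $x$, $y$, or the witness of a proper ancestor.

A pair is *derived* if it has a derivation. For $x\ne y$, we have $D[x,y]=d(x,y)$ if $(x,y)$ is derived, and $D[x,y]=\infty$ otherwise. A vertex $w$ is *visible* for a derived pair $(x,y)$ if $w\in\{x,y\}$ or both $(x,w)$ and $(w,y)$ are derived. Visible vertices have value $d(x,y)$, and all others have value $\infty$. This gives the following.

**Observation 7.** *In a graded graph, and for a certificate of width at least $p$, the pair $(x,y)$ is not an error in each of these cases:*

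1. *$y$ is not reachable from $x$;*
2. *$x=y$ and $x\in C[x,x]$;*
3. *the pair is derived, and $C[x,y]$ contains all of its visible vertices or at least $p$ of them.*

Each construction has at least $q$ *dummy* vertices, which are isolated in all samples. We use them to pad certificate sets to size exactly $q$.

**Infinite distances.** These are only a convenience. Add $p$ hubs, joined to one another by edges of weight $1$. Join them to all other vertices, in both directions, by edges of a weight $L$ that exceeds all finite distances. Put the hubs into every certificate set, and put both endpoints into the set of each new pair.

Pairs covered by Observation 7 are still not errors, since hubs have value $2L$ and formerly infinite values are at least $2L$. For a new pair, only its endpoints can have a smaller value than a hub. Moreover, for any certificate, hubs do not affect the estimates below $L$ between old vertices. So the graphs in Theorems 2 and 4 can be made strongly connected, at the cost of $p$ more vertices and $p$ more width.

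### 1.5 Organization

Section 2 proves Theorem 2, and Section 3 gives the matching algorithm. Section 4 proves Theorem 4 and Proposition 5. The online algorithm is in Section 5.

## 2 The learning problem is hard to approximate

We reduce from the PCP theorem of Dinur, Fischer, Kindler, Raz, and Safra.

**Theorem 8** ([7]; see also [8, Theorem 1.5])**.** *For every $\gamma\in(0,1)$ there is an integer $r$ for which the following problem is NP-hard. The input is a number $N$ in unary and at most $N$ constraints on at most $N$ variables, over an alphabet $\Sigma$ with $|\Sigma|^r\le N$. Each constraint involves $r$ distinct variables. Decide whether some assignment satisfies all constraints, or every assignment satisfies at most a $2^{-(\log N)^\gamma}$ fraction of them.*

We may assume that each constraint on its own is satisfiable, since otherwise the answer is evident. Take $\gamma=1-\varepsilon/2$ and set
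$$c=\Big\lceil\frac{10r+3}{\min\{\delta,\varepsilon\}}\Big\rceil,\qquad n=N^c,\qquad \ell=2c,\qquad K=N^5,\qquad B=\lfloor q/2\rfloor.$$
Hidden constants in this section depend on $\varepsilon$ and $\delta$.

### 2.1 The construction

We describe a random graph. It depends on a constant number of independent uniform random variables, each with a range of polynomial size. The list $G_1,\dots,G_k$ has one graph for every outcome, so the reduction is deterministic.

Some vertices are identified by *names*, written in angle brackets. A name also records the role of the vertex, including the core it belongs to, which we suppress in the notation. Every possible name is a vertex of $V$. Names not used in a sample are isolated in it.

**Cores.** The *seed* $\rho$ of a core consists of a constraint $e$, a shift $\tau\in\mathbb Z_N$, and keys $\kappa_j,\kappa'_j\in[K]$ for $j\in[r]$. A core also has positions $\pi_1,\dots,\pi_r\in[B]$, which are not part of its seed.

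Let $\xi_1,\dots,\xi_r$ be the variables of $e$, and number its satisfying assignments $\sigma\in\Sigma^r$ from $0$. The *slot* $i$ of $\sigma$ is its number plus $\tau$, modulo $N$. The core has a fixed entry vertex and a fixed exit vertex. For every satisfying $\sigma$, it has a *branch*
$$\text{entry}\to a_{i1}\to m_{i1}\to b_{i1}\to a_{i2}\to\dots\to a_{ir}\to m_{ir}\to b_{ir}\to\text{exit},$$
where
$$a_{ij}=\langle i,j,\xi_j,\kappa_j\rangle,\qquad m_{ij}=\langle i,j,\sigma_j,\kappa_j,\kappa'_j,\pi_j\rangle,\qquad b_{ij}=\langle i,j,\kappa'_j\rangle.$$

**The gadget.** Draw two independent cores, with seeds $\rho_1$ and $\rho_2$. For $j\in[\ell]$, draw a key $\lambda_j\in[K]$ and a position $\pi^*_j\in[B]$. The *gadget* is
$$s\to f_\ell\to\dots\to f_1\to[\text{core }1]\to z_1\to\dots\to z_\ell\to[\text{core }2]\to g_\ell\to\dots\to g_1\to t,$$
where
$$s=\langle\rho_2\rangle,\qquad t=\langle\rho_1\rangle,\qquad f_j=\langle j,\lambda_j\rangle,\qquad g_j=\langle j,\lambda_j\rangle,\qquad z_j=\langle j,\lambda_j,\pi^*_j\rangle.$$
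For $j\in[\ell]$, we call $z_j$ a *lock* and $f_j,g_j$ *key vertices*. We write $f_0$ and $z_0$ for the entry and exit of core 1, and $z_{\ell+1}$ and $g_{\ell+1}$ for those of core 2. These four vertices are neither locks nor key vertices.

The *left part* $\mathcal L$ consists of the gadget vertices from $s$ up to $z_0$. The *right part* $\mathcal R$ consists of those from $z_{\ell+1}$ up to $t$. The gadget has $O(N)$ vertices.

A name is *small* if it contains no position. The other names, those of locks and of the vertices $m_{ij}$, fall into *blocks* of $B$ names that differ only in the position. There are $O(N^2K^{2r})=o(n^\delta)$ small names and blocks. Hence there are $o(q)$ small names, and $o(n)$ names in total.

**The whole graph.** Add fixed sets $X,Y$ of $\lfloor0.49n\rfloor$ vertices each, and fixed sets $H,J,H'$ of $p$ vertices each. Add all edges in
$$X\times H,\qquad H\times J,\qquad J\times\{s\},\qquad H\times\mathcal L,\qquad \mathcal R\times H',\qquad H'\times Y.$$
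Fill up to $n$ vertices with dummies. Every path has $O(1)$ edges, so all weights are $O(1)$. Every vertex of $X$ reaches every vertex of $Y$, and every such path passes through all the locks.

### 2.2 Satisfiable instances

**Lemma 9.** *If an assignment $\psi$ satisfies all constraints, then some certificate of width $q$ has error at most $pn^\varepsilon$ on every sample.*

*Proof.* Define $C[x,y]$, before padding, as follows.

| Pair $(x,y)$ | $C[x,y]$ |
|---|---|
| two names | $x$, $y$, all small names, and at most one block |
| in $H\times\text{names}$ or $\text{names}\times H'$ | all small names |
| in $J\times H'$ | $x$, $y$, all small names |
| in $H\times H'$ | $J$ |
| $x\in X$ and $y\notin X\cup H$ | $H$ |
| $y\in Y$ and $x\notin X\cup H'\cup Y$ | $H'$ |
| any other pair | $x$, $y$ |

The blocks in the first row are the following.

- In either core, $C[a_{ij},b_{ij}]$ contains the block $\langle i,j,\psi(\xi_j),\kappa_j,\kappa'_j,\cdot\rangle$.
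- For $j\in[\ell]$, both $C[f_j,z_{j+1}]$ and $C[z_{j-1},g_j]$ contain the block of $z_j$.
- For $b_{ij}$ in core 2, $C[s,b_{ij}]$ contains the block of $m_{ij}$. For $a_{ij}$ in core 1, $C[a_{ij},t]$ contains the block of $m_{ij}$.

In each case the two names determine the block. So $C$ does not depend on the sample. All sets have at most $q$ vertices.

**Inside the gadget.** Consider the branch of a core that agrees with $\psi$. All its pairs $(a_{ij},b_{ij})$ are derived. Small witnesses then derive the pair (entry, exit).

In particular, $(f_0,z_1)$ is derived with witness $z_0$. Suppose that $(f_{j-1},z_j)$ is derived, for some $j\in[\ell]$. Then $(f_j,z_j)$ is derived with witness $f_{j-1}$, and $(f_j,z_{j+1})$ with witness $z_j$. By induction, and using small witnesses again, $(s,z_j)$ is derived for $1\le j\le\ell+1$.

For each gadget vertex $y$ after $z_{\ell+1}$, the set $C[s,y]$ contains a predecessor of $y$. Hence $(s,y)$ is derived for every gadget vertex $y\notin\mathcal L$. Symmetrically, $(x,t)$ is derived for every gadget vertex $x\notin\mathcal R$.

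**Outside the gadget.** Let $y$ be a gadget vertex. For $h\in H$, the pair $(h,y)$ is an edge or is derived with witness $s$. For $h'\in H'$, the pair $(y,h')$ is an edge or is derived with witness $t$. We now apply Observation 7 to the following pairs, in order.

1. Pairs in $X\times H$, $H\times J$, and $H'\times Y$ are edges, and only their endpoints are visible.
2. A pair $(x,h')\in J\times H'$ is derived with witness $s$. No pair $(x,y)$ with a gadget vertex $y\ne s$ is derived. So only $x$, $s$, and $h'$ are visible.
3. A pair in $H\times H'$ is derived, and all $p$ vertices of $J$ are visible.
4. A pair $(x,v)$ with $v\in Y$ and $x$ in $H$, $J$, or the gadget is derived, and all of $H'$ is visible.
5. A pair $(u,y)$ with $u\in X$ and $y$ in $J$, $H'$, $Y$, or the gadget is derived, and all of $H$ is visible.

None of these pairs is an error, and neither are diagonal or unreachable pairs. Every remaining pair has one endpoint in the gadget and the other in the gadget or in $H\cup J\cup H'$. There are $O(N^2+pN)\le pn^\varepsilon$ such pairs. ∎

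### 2.3 Unsatisfiable instances

Assume now that no assignment satisfies more than a $2^{-(\log N)^\gamma}$ fraction of the constraints. Fix any certificate $C$ of width at most $Q=q\cdot2^{(\log n)^{1-\varepsilon}}$, and put $\mu=Q/B$. Then $\mu\le3\cdot2^{(\log n)^{1-\varepsilon}}\le N$.

If one key and the position of a name are uniformly random, then the name lies in any fixed certificate set with probability at most
$$\frac{Q}{KB}\le N^{-4}.\tag{3}$$

Call a branch *open* if $m_{ij}\in C[a_{ij},b_{ij}]$ for all $j\in[r]$. The next proof uses the standard conversion of short lists of labels into an assignment, as in [14].

**Lemma 10.** *With probability $1-o(1)$, no branch is open.*

*Proof.* Consider one core, and fix a slot $i$ and the keys. For a variable $\xi$ and a letter $\chi\in\Sigma$, let $\nu_j(\xi,\chi)$ be the fraction of the block $\langle i,j,\chi,\kappa_j,\kappa'_j,\cdot\rangle$ that lies in
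$$C\big[\langle i,j,\xi,\kappa_j\rangle,\ \langle i,j,\kappa'_j\rangle\big].$$
Blocks are disjoint, so $\sum_\chi\nu_j(\xi,\chi)\le\mu$. We can therefore assign the variables independently at random, so that $\xi$ receives $\chi$ with probability at least $\sum_j\nu_j(\xi,\chi)/(r\mu)$. The expected fraction of satisfied constraints is at most $2^{-(\log N)^\gamma}$. This gives
$$\mathbb E_e\sum_{\sigma\text{ satisfying }e}\ \prod_{j=1}^r\nu_j(\xi_j,\sigma_j)\ \le\ (r\mu)^r\,2^{-(\log N)^\gamma}=o(1),\tag{4}$$
where the last step uses $\log\mu=O((\log N)^{1-\varepsilon})$ and $\gamma>1-\varepsilon$.

For fixed $e$ and $\sigma$, the random shift makes the slot of $\sigma$ uniform. The $r$ positions are independent. So the expected number of open branches is the average of the left side of (4) over the slot and the keys. ∎

A pair $(x,y)$ of gadget vertices *spans* a core if $x$ is at or before its entry and $y$ is at or after its exit.

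**Lemma 11.** *With probability $1-o(1)$, no derived pair of gadget vertices spans a core.*

*Proof.* Condition on the two constraints and the two shifts. This fixes the shape of the gadget. Consider gadget vertices $x,m_{ij},y$ that lie on a path in this order. Call this triple *blind* if all of the following hold:

- $(x,y)\ne(a_{ij},b_{ij})$;
- $y\ne t$, if $m_{ij}$ is in core 1;
- $x\ne s$, if $m_{ij}$ is in core 2.

A path uses at most one branch of each core. So in a blind triple, at least one of the two keys of $m_{ij}$ occurs in neither $x$ nor $y$. The position of $m_{ij}$ occurs in neither as well. Condition on all random variables except that key and that position. By (3), $m_{ij}\in C[x,y]$ with probability at most $N^{-4}$.

There are $O(N^3)$ triples. So with probability $1-o(1)$, no blind triple has $m_{ij}\in C[x,y]$ and, by Lemma 10, no branch is open. Assume both.

Suppose that some derived pair spans a core, and take such a pair of minimum distance. Say it spans core 1; the other case is symmetric. The path of its derivation stays in the gadget and contains a whole branch of core 1.

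Each $m_{ij}$ on this branch is the witness of some node $(x,y)$. We have $y\ne t$, since otherwise the child $(m_{ij},t)$ would span core 2 and have smaller distance. The triple $x,m_{ij},y$ is not blind, so $(x,y)=(a_{ij},b_{ij})$. This holds for every $j$, so the branch is open, a contradiction. ∎

Call a derivation *keyless* if no node whose witness is a lock has a key vertex as an endpoint.

**Lemma 12.** *A fixed pair $(u,v)\in X\times Y$ has a keyless derivation with probability $O(n^{-4})$.*

*Proof.* Condition on everything except the variables $\lambda_j$ and $\pi^*_j$. This fixes all names except those of locks and key vertices, which we identify by their places in the gadget.

There are at most $n^3\cdot O(N^4)=O(n^4)$ paths from $u$ to $v$. Each has $O(1)$ edges, so it is the leaf sequence of $O(1)$ binary trees. Fix a path and a tree of keyless shape.

Order the $\ell$ nodes whose witnesses are locks so that ancestors come first, and reveal the locks in this order. When we reach a node $(x,y)$, each of $x$ and $y$ is either fixed or a lock that is already revealed. The witness of the node has a fresh key and a fresh position. By (3), it lies in $C[x,y]$ with conditional probability at most $N^{-4}$.

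So the tree is a derivation with probability at most $N^{-4\ell}=n^{-8}$. A union bound finishes the proof. ∎

*Proof of Theorem 2.* Lemma 9 gives the Yes case. For the No case, fix $(u,v)\in X\times Y$.

Suppose that a derivation of $(u,v)$ is not keyless. Then some node with a lock $z_j$ as its witness has a child $(f_{j'},z_j)$ or $(z_j,g_{j'})$. This child is a derived pair that spans a core. By Lemmas 11 and 12, the pair $(u,v)$ is therefore derived with probability $o(1)$.

Since $d(u,v)$ is always finite, the expected number of wrong pairs is at least $(1-o(1))|X||Y|\ge n^2/5$. ∎

## 3 A matching approximation algorithm

A relaxation helps only if the two estimates it uses are correct, so mistakes can cascade. We show that this is under control as long as the errors touch at most $p/4$ vertices. In that regime, correctness and verifiability follow from covering conditions on individual certificate sets.

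**Demands.** A *demand* belongs to a sample $G_i$ and a pair $(u,v)$. It has a set of *owners* $O\subseteq\{u,v\}$, and it asks that $C[u,v]$ contain at least $b$ vertices of some set $A$.

Using the distances of $G_i$, let $S$, $T$, and $Z$ be the sets of vertices $w$ for which $d(u,w)+d(w,v)$ is, respectively, less than $\theta(u,v)$, at most $\theta(u,v)$, and equal to $d(u,v)$. Thus $|S|<p\le|T|$. Call $(u,v)$ *indirect* if $d(u,v)<w_{G_i}(u,v)$. We create the following demands.

- **(D1)** With owners $\{u,v\}$: contain all of $S$. With the same owners: contain $p$ vertices of $T$.
- **(D2)** If the pair is indirect and $|Z|<p$, fix a shortest path from $u$ to $v$. With owner $u$: contain its last inner vertex. With owner $v$: contain its first inner vertex.
- **(D3)** If the pair is indirect and $|Z|\ge p$: contain $\lceil p/4\rceil$ vertices of $Z\setminus\{u,v\}$. This demand is created twice, once with owner $u$ and once with owner $v$.

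**Lemma 13.** *Suppose that all cycles of $G_i$ have positive weight. Let $C$ be a certificate of width at least $p$.*

1. *Let $W$ be the set of endpoints of the errors of $C$ on $G_i$. If $|W|\le p/4$, then $C$ meets every demand of $G_i$ that has no owner in $W$.*
2. *Let $W$ be any set with $|W|<p/4$. If $C$ meets every demand of $G_i$ that has no owner in $W$, then $\eta(G_i,C,p)\le2n|W|$.*

*Proof.* Suppose first that row $u$ and column $v$ of $D$ are correct. We claim that $(u,v)$ is verifiable if and only if both demands (D1) are met.

If they are met, every vertex outside $C[u,v]$ has value at least $\theta(u,v)$, and $p$ vertices inside have value at most $\theta(u,v)$. Conversely, a missing vertex of $S$ violates verifiability because $|S|<p$. If $|C[u,v]\cap T|<p$, then some vertex of $T$ is missing, and it violates verifiability.

**Part 1.** The claim handles (D1). For the other demands assume that the owner is $u\notin W$; the case of owner $v$ is symmetric. Then row $u$ is correct and $(u,v)$ is verifiable. Every vertex of value at most $d(u,v)$ lies in $Z$. Hence:

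$(*)$ if a vertex of value $d(u,v)$ is missing from $C[u,v]$, then $|C[u,v]\cap Z|\ge p$.

In (D2), the last inner vertex has value $d(u,v)$ and $|Z|<p$. By $(*)$, it is not missing.

In (D3), every vertex of $Z\setminus W$ has value $d(u,v)$. By $(*)$, $|C[u,v]\cap Z|\ge p-|W|\ge3p/4$. Also, the relaxation that first made $D[u,v]$ correct used a vertex of $Z\setminus\{u,v\}$. So $C[u,v]$ contains at least $\max\{1,\,3p/4-2\}\ge p/4$ vertices of $Z\setminus\{u,v\}$.

**Part 2.** We show that $D[u,v]=d(u,v)$ whenever $u\notin W$. This is clear unless the pair is indirect. For indirect pairs we use induction on the largest number of edges in a shortest walk from $u$ to $v$. This number is finite because all cycles are positive. For every $w\in Z\setminus\{u,v\}$, it is strictly smaller for both $(u,w)$ and $(w,v)$.

If $|Z|<p$, then $C[u,v]$ contains the last inner vertex $w$ of a shortest path. The entry $D[u,w]$ is correct by induction, and $D[w,v]$ is correct from the start.

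If $|Z|\ge p$, then $C[u,v]$ contains some $w\in Z\setminus(\{u,v\}\cup W)$, because $|W|<p/4$. Both $D[u,w]$ and $D[w,v]$ are correct by induction.

In both cases, relaxing with $w$ makes $D[u,v]$ correct. Symmetrically, all columns outside $W$ are correct. By the claim, every error has an endpoint in $W$. ∎

*Proof of Theorem 3.* We solve a linear program with non-negative variables. The variable $x_{uvw}$ represents $w\in C[u,v]$. The variable $y_{iv}$ excuses vertex $v$ in sample $i$, and $z_i$ gives up sample $i$ entirely. We minimize
$$\sum_i\Lambda_i,\qquad\text{where}\quad\Lambda_i=pz_i+\sum_vy_{iv},$$
subject to $\sum_wx_{uvw}\le q$ for every pair. In addition, each demand has its own variables $s$ and $(t_w)_{w\in A}$, with constraints
$$s\ge1-z_i-\sum_{o\in O}y_{io},\qquad t_w\le x_{uvw},\qquad t_w\le s,\qquad\sum_{w\in A}t_w\ge bs.$$
These play the role of knapsack-cover inequalities [3].

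Let $C^*$ be an optimal certificate, and let $W_i^*$ be the set of endpoints of its errors on $G_i$. Let $x$ and $y$ be the indicators of $C^*$ and of the sets $W_i^*$. Set $z_i=1$ if $|W_i^*|>p/4$, and $z_i=0$ otherwise. By Lemma 13(1), this extends to a feasible solution with $\Lambda_i\le5|W_i^*|$. So the optimum of the program is at most $10\sum_i\eta(G_i,C^*,p)$.

**Rounding.** Take an optimal solution and put $W_i=\{v:y_{iv}\ge1/4\}$. Call sample $i$ *lost* if $z_i\ge1/4$ or $|W_i|\ge p/4$. A demand is *active* if its sample $i$ is not lost and it has no owner in $W_i$. Active demands have $s\ge1/4$.

We build each $C[u,v]$ greedily, starting from the empty set. Let $\Phi$ be the sum of the deficits $b-|A\cap C[u,v]|$ over the unmet active demands of this pair. Initially $\Phi\le4kp$. Each such demand satisfies
$$\sum_{w\in A\setminus C[u,v]}x_{uvw}\ \ge\ s\,\big(b-|A\cap C[u,v]|\big).$$
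Summing these inequalities and using $\sum_wx_{uvw}\le q$, we find a new vertex that lies in at least $\Phi/(4q)$ of their sets $A$. We add it to $C[u,v]$.

After at most $4q\ln(4kp)+1$ steps, $\Phi=0$. Finally we pad all sets to a common size of at least $q$, which keeps the active demands met.

**Error.** A lost sample has $\Lambda_i\ge p/16$ and error at most $n^2$. By Lemma 13(2), any other sample has error at most $2n|W_i|\le8n\Lambda_i$. In both cases the error is at most $16(n^2/p)\Lambda_i$. Summing over the samples gives the ratio $160n^2/p$.

**Running time.** There are at most $4kn^2$ demands, so all steps take polynomial time. ∎

## 4 Very wide and very narrow certificates

The error is not monotone in the certificate. Correcting one estimate can make a vertex visible for many other pairs, which then cease to be verifiable. We use this to penalize a certificate for containing too much.

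*Proof of Theorem 4.* We reduce from 4-Set Splitting. The input is a family of 4-element subsets of a ground set $A$. A red–blue coloring of $A$ *splits* a set if the set receives both colors. Håstad [10] proved that it is NP-hard to distinguish families in which all sets can be split from those in which at most a $7/8+\zeta$ fraction can, for any constant $\zeta>0$. We use the threshold $9/10$.

Choose $n$ polynomial in the input size with $q\ge|A|+2$. The vertices are the elements of $A$, two vertices $m$ and $m'$, dummies, and sets $X,Y,Z$ with
$$|X|=|Z|=\lceil\varepsilon n/5\rceil,\qquad|Y|=\lceil(1-\varepsilon/2)n\rceil.$$
Draw a set $e$ of the family, an element $x\in e$, and a vertex $v\in Y$ uniformly. Then output one of the following three graphs uniformly. An arrow between sets stands for all edges between them.

- $L_e$ has the edges $X\to m\to e\to Y$.
- $R_e$ has the edges $X\to e\to m'\to Y$.
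- $T_{x,v}$ has the edges $X\to m\to x\to m'\to v\to Z$, together with $X\to m'$, $m\to v$, and $X\to Z$.

As before, the samples are all the outcomes.

**Yes case.** Fix a coloring that splits every set. Each certificate set contains the endpoints of its pair. In addition, for $u\in X$, $x\in A$, and $v\in Y$:

- put all of $A$ into $C[u,v]$;
- put $m$ into $C[u,x]$ if $x$ is red;
- put $m'$ into $C[x,v]$ if $x$ is blue.

In $L_e$, each pair $(u,v)\in X\times Y$ is derived through a red element. The vertex $m$ is not visible for it, because $(m,v)$ is not derived. So all its visible vertices lie in $C[u,v]$. The graph $R_e$ is symmetric.

In $T_{x,v}$, no pair $(u,v)$ with $u\in X$ is derived, since $x$ has only one color. No pair from $\{m,x,m'\}$ to $Z$ is derived either. So for an edge in $X\times Z$ only its endpoints are visible.

In every sample, all errors are thus reachable pairs that contain one of at most five vertices. The graph is acyclic, so there are at most $5n$ of them.

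**No case.** Fix a certificate $C$ of width at most $Q=(1-\varepsilon)n$, and a pair $(u,v)\in X\times Y$. Say that $x$ *exposes* the pair if the pair is derived in $T_{x,v}$. Color $x\in A$ red if $m\in C[u,x]$, and blue otherwise.

Suppose that $(u,v)$ is derived in both $L_e$ and $R_e$, and that no element of $e$ exposes it. We claim that $e$ is split.

Neither $m$ nor $m'$ lies in $C[u,v]$, since otherwise every element would expose the pair. So the derivation in $L_e$ uses a red element of $e$. The derivation in $R_e$ uses some $x\in e\cap C[u,v]$ with $m'\in C[x,v]$. This $x$ is blue, since otherwise it would expose the pair. This proves the claim.

At least a tenth of the sets are not split. Hence
$$\Pr[(u,v)\text{ is wrong in }L_e]+\Pr[(u,v)\text{ is wrong in }R_e]+4\Pr[x\text{ exposes }(u,v)]\ge\tfrac1{10}.\tag{5}$$

Let $f(u,v)$ be the number of $z\in Z$ with $v\notin C[u,z]$. If $x$ exposes $(u,v)$, then each of these pairs $(u,z)$ is unverifiable in $T_{x,v}$. Indeed, $v$ is visible and missing, and only the $5<p$ vertices $u,m,x,m',z$ can also be visible.

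The average error is therefore at least
$$\frac13\sum_{(u,v)\in X\times Y}\Big(\Pr[\text{wrong in }L_e]+\Pr[\text{wrong in }R_e]+\frac{f(u,v)}{|Y|}\Pr[x\text{ exposes }(u,v)]\Big).$$
We have $f(u,v)\le|Z|\le|Y|$, and $\sum_vf(u,v)\ge|Z|(|Y|-Q)$ for every $u$. By (5), the average error is at least
$$\frac1{120}\sum_{u,v}\frac{f(u,v)}{|Y|}\ \ge\ \frac{|X||Z|}{120}\cdot\frac{|Y|-Q}{|Y|}\ \ge\ \frac{\varepsilon^3n^2}{6000}.\qquad∎$$

*Proof of Proposition 5.* By Raz and Safra [20], the following problem is NP-hard for some $c_0>0$. Given a Hitting Set instance of size $N$ and a number $b\le N$, decide whether the optimum is at most $b$ or more than $c_0b\log N$.

Let $n=N^{\lceil3/\delta\rceil}$. Take $\lfloor q/(4b)\rfloor$ disjoint copies of the instance, two vertices $s$ and $t$, a set $P$ of $\max\{p-3,0\}$ vertices, and dummies. For each set $S$ of each copy, create the sample $s\to P\cup S\to t$.

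Suppose that the optimum is at most $b$. Let $C[s,t]$ contain $s$, $t$, $P$, and an optimal hitting set of each copy. These are at most $q$ vertices, and at least $p$ of them are visible in every sample. Let every other certificate set contain the endpoints of its pair. By Observation 7, the error is zero.

Conversely, suppose that $C[s,t]$ misses a set $S$, and consider the corresponding sample. If $p<3$, then $(s,t)$ is wrong. If $p\ge3$, then at most $p-1$ vertices of $C[s,t]$ have finite value. The vertices of $S$ have finite value, so $(s,t)$ is unverifiable.

If the optimum exceeds $c_0b\log N$, zero error thus requires width at least $\lfloor q/(4b)\rfloor\, c_0b\log N=\Omega(q\log n)$. ∎

## 5 An online algorithm that competes with every certificate

The algorithm remembers relaxations that it failed to anticipate. It stores only a disjoint family of them at a time, so that each stored relaxation can be charged to an entry or an error of the unknown certificate.

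The *sides* of a triple $(u,w,v)$ of distinct vertices are the pairs $(u,w)$, $(w,v)$, and $(u,v)$. A *packing* is a family of triples in which no two share a side.

**The algorithm.** We keep a set $\mathcal S$ of triples in a search tree, and empty it after every $n$ graphs. Each graph $G$ is handled as follows.

1. Draw a set $R$ of $\lceil4(n/p)\ln n\rceil$ independent uniform vertices. Run Dijkstra's algorithm from and to each of them, and compute $\Theta(u,v)=\min_{r\in R}\{d(u,r)+d(r,v)\}$.
2. Set $D\gets\min\{w_G,\Theta\}$. Call a triple *light* if $D[u,w]+D[w,v]<\Theta(u,v)$.
3. Perform $\lceil\log_2n\rceil$ rounds, each consisting of these steps:
   - list the set $\mathcal H$ of currently light triples that are not in $\mathcal S$;
   - greedily choose a maximal packing $\mathcal M\subseteq\mathcal H$;
   - relax $D[u,v]$ with $w$ for every $(u,w,v)\in\mathcal S\cup\mathcal H$;
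   - add $\mathcal M$ to $\mathcal S$.
4. Output $D$.

To list $\mathcal H$ we combine Fredman's trick with dominance products, following [4, 18]. We need counts for all three sides of a triple. The method of Matoušek [15] and Yuster [24] provides them at no extra cost.

**Lemma 14.** *Let $A$ and $B$ be partially defined real $n\times n$ matrices, and let $E\subseteq V^2$. Consider all $(u,w,v)$ with $(u,v)\in E$ and $A[u,w]<B[w,v]$. In time $O(n^{2.66})$ we can count, for every pair, how often it occurs as $(u,v)$, as $(u,w)$, and as $(w,v)$.*

*Proof.* For each $w$, sort the defined entries of column $w$ of $A$ together with those of row $w$ of $B$. Put entries of $B$ first among equal ones. Cut this list into $g=\lceil n^{0.34}\rceil$ buckets of size $O(n/g)$. Triples whose two entries share a bucket can be enumerated in total time $O(n^3/g)$.

For the other triples, let $P[u,(w,j)]$ indicate that $A[u,w]$ is in bucket $j$. Let $P'[(w,j),v]$ indicate that $B[w,v]$ is in a later bucket than $j$. View $E$ as a 0/1 matrix. The three kinds of counts are then entries of $PP'$, $E(P')^{\mathsf T}$, and $P^{\mathsf T}E$, or sums of at most $g$ such entries.

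Each product has dimensions $n$, $ng$, $n$ in some order. The exponent of rectangular matrix multiplication does not depend on this order, and $\omega(1,1.34,1)<2.66$ [12]. ∎

The next proof uses the degree-peeling idea of Parnas and Ron [16].

**Lemma 15.** *A round takes time $\tilde O(n^{3.66}/p+|\mathcal S|+n|\mathcal M|)$.*

*Proof.* We will mark some pairs. A triple of $\mathcal H$ is *alive* if none of its sides is marked. The *degree* of a pair is the number of alive triples that have it as a side.

**Computing degrees.** Assign each pair with finite $\Theta(u,v)$ to one vertex $r\in R$ that attains the minimum. For the pairs assigned to $r$, a triple is light exactly when both estimates are finite and
$$D[u,w]-d(u,r)<d(r,v)-D[w,v].$$
For pairs with $\Theta(u,v)=\infty$, a triple is light exactly when both estimates are finite. We encode this case by entries $0$ in $A$ and $1$ in $B$.

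We leave out diagonal pairs, marked pairs, and entries that involve an infinite term. Then $|R|+1$ applications of Lemma 14 count all light triples without a marked side. We subtract those in $\mathcal S$ by scanning it. So all degrees can be computed in time $\tilde O(n^{3.66}/p+|\mathcal S|)$.

**Marking.** Initially all degrees are at most $3n$. Let $\Delta$ run through the powers of two, from $2^{\lceil\log_23n\rceil}$ down to $1$. In each phase, compute the degrees and mark all pairs of degree greater than $\Delta/2$.

At the start of a phase, all degrees are at most $\Delta$. Since $\mathcal M$ is maximal, every triple of $\mathcal H$ has one of the $3|\mathcal M|$ sides of $\mathcal M$. So at most $3|\mathcal M|\Delta$ triples are alive. Their sides contribute a total degree of at most $9|\mathcal M|\Delta$, and the phase marks at most $18|\mathcal M|$ pairs.

After the last phase no triple is alive. We can thus list $\mathcal H$ by inspecting at most $3n$ triples for each marked pair. The rest of the round takes time $\tilde O(n^2+|\mathcal S|+|\mathcal H|)$, and $|\mathcal H|\le9n|\mathcal M|$. ∎

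Call $R$ *good* if $\Theta(u,v)\le\theta(u,v)$ for all pairs. For each pair, at least $p$ vertices would ensure this. So $R$ is good with probability at least $1-n^{-2}$.

**Lemma 16.** *Let $R$ be good, and let $C$ be any certificate of width at least $p$. If $(u,w,v)$ is light and none of its sides is an error of $C$ on $G$, then $w\in C[u,v]$.*

*Proof.* Write $\hat D=D_{G,C}$, and suppose that $w\notin C[u,v]$. The pair $(u,v)$ is verifiable, and the other two sides are correct in $\hat D$. So there are $p$ vertices $c$ with
$$d(u,c)+d(c,v)\le\hat D[u,c]+\hat D[c,v]\le\hat D[u,w]+\hat D[w,v]=d(u,w)+d(w,v).$$
It follows that $\Theta(u,v)\le\theta(u,v)\le d(u,w)+d(w,v)\le D[u,w]+D[w,v]$. Thus the triple is not light, a contradiction. ∎

*Proof of Theorem 6.*

**Correctness.** We have $d\le D\le\Theta$ throughout, for every choice of $R$. A round relaxes all triples that are light at its start. For any other triple, $D[u,v]\le\Theta(u,v)\le D[u,w]+D[w,v]$ already holds at the start.

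So after a round, $D$ is at most the min-plus square of its previous value. After $\lceil\log_2n\rceil$ rounds, $D=d$.

**Running time.** Fix a certificate $C$ of width $q$. Let $F_i$ be its set of errors on $G_i$ if the set $R$ drawn for $G_i$ is good, and let $F_i=V^2$ otherwise. Then $\mathbb E|F_i|\le\eta(G_i,C,p)+1$.

Consider the at most $n$ graphs between two resets of $\mathcal S$. In each round for $G_i$, at most $|F_i|$ triples of the packing $\mathcal M$ have a side in $F_i$. By Lemma 16, every other triple of $\mathcal M$ satisfies $w\in C[u,v]$. There are at most $n^2q$ such triples, and each is added to $\mathcal S$ at most once.

The total size of the packings between the two resets is therefore at most
$$\Gamma=n^2q+\lceil\log_2n\rceil\sum_i|F_i|,$$
where the sum ranges over these graphs. In particular $|\mathcal S|\le\Gamma$ at all times.

By Lemma 15, these graphs take total time $\tilde O(n\cdot n^{3.66}/p+n\Gamma)$, which also covers Step 1. There are at most $2k/n$ such groups of graphs. Summing over them, taking expectations, and dividing by $k$ gives the claimed bound. ∎

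## References

[1] N. Ailon, B. Chazelle, K. L. Clarkson, D. Liu, W. Mulzer, C. Seshadhri. Self-improving algorithms. *SIAM J. Comput.*, 2011.

[2] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.

[4] T. M. Chan, V. Vassilevska Williams, Y. Xu. Fredman's trick meets dominance product: fine-grained complexity of unweighted APSP, 3SUM counting, and more. STOC 2023.

[6] M. Dinitz, S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii. Faster matchings via learned duals. NeurIPS 2021.

[7] I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra. PCP characterizations of NP: toward a polynomially-small error-probability. *Computational Complexity*, 2011.

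[8] I. Dinur, P. Harsha, G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. STOC 2015. arXiv:1505.06362.

[9] N. Fischer, A. Polak, J. Schmidt. Real-to-integer reduction for all-pairs shortest paths. arXiv:2611.04847, 2026.

[10] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[11] M. Khodak, M.-F. Balcan, A. Talwalkar, S. Vassilvitskii. Learning predictions for algorithms with predictions. NeurIPS 2022.

[12] F. Le Gall, F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. SODA 2018.

[14] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

[15] J. Matoušek. Computing dominances in $E^n$. *Inform. Process. Lett.*, 1991.

[16] M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci.*, 2007.

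[17] L. Pitt, L. G. Valiant. Computational limitations on learning from examples. *J. ACM*, 1988.

[18] A. Polak, J. Schmidt. Warm-starting all-pairs shortest paths with predictions. arXiv:2607.00857, 2026.

[19] A. Polak, M. Zub. Learning-augmented maximum flow. *Inform. Process. Lett.*, 2024.

[20] R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC 1997.

[21] B. Saha, C. Ye. Simple, faster $(\min,+)$ matrix multiplication and APSP. arXiv:2610.20297, 2026.

[22] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

[23] V. Srinivas, A. Blum. Competitive strategies to use "warm start" algorithms with predictions. arXiv:2405.03661, 2024.

[24] R. Yuster. Efficient algorithms on sets of permutations, dominance, and real-weighted APSP. SODA 2009.
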